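# How Precisely Do $k$-way Co-occurrences Determine Word Embeddings?

Claude

*Autonomous unpublished manuscript*

## Abstract

Known relationships between $k$-way co-occurrences and word embeddings rely on a prescribed distribution of the latent discourse vector. We study what the co-occurrences determine when this distribution is unknown. We use the log-linear model with $n$ words in $d$ dimensions and one discourse vector per window. The true discourse distribution is assumed to have all exponential moments and a density bounded below on some ball.

We prove that some finite $k$ determines the embedding up to an affine map if and only if all its affine relations are generated by exact analogies, meaning equalities between sums of word vectors. For typical embeddings no finite $k$ is enough, and the remaining ambiguity is $\exp(-N^{1/d+o(1)})$, where $N$ is the number of distinct $k$-way co-occurrences. For fixed $d$ we prove this law in two regimes: for almost every embedding with $n\ge d+2$ fixed and $k\to\infty$, and for random embeddings in a ball with $k\ge4$ fixed and $n\to\infty$. In the first regime, the window length needed for nearly parametric estimation from $T$ windows is $(\log T)^{d/(n-1)+o(1)}$. In high dimensions, we show that even an exact squared-norm law of fixed order leaves the similarity of two nearly orthogonal words uncertain by a constant.

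## 1 Introduction

Word embeddings are commonly fitted to counts of words that appear together (Mikolov et al., 2013; Pennington et al., 2014). Arora et al. (2016) justified this practice with a model in which a hidden discourse vector emits words log-linearly. Bollegala et al. (2017) carried that analysis from pairs to sets of $k$ words. They showed that the log probability of such a set is approximately an affine function of the squared norm of the sum of its vectors. Their motivating question was what can be learnt about words from $k$-way co-occurrences.

The squared-norm law does not settle this question. A squared norm expands into pairwise terms, so under that law larger values of $k$ add nothing at leading order. This happens because the discourse distribution is assumed to be known and uniform. When it is unknown, a pattern in the counts can come either from the geometry of the words or from how often each subject is discussed. We ask how well $k$-way co-occurrences separate these two causes.

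For example, place *cold*, *warm* and *hot* on a line, in one of the following ways.

(a) At $0$, $1$ and $2$.

(b) At $0$, $1$ and $3/2$.

(c) At $0$, $1$ and $\sqrt2$.

In (a), *cold* + *hot* = *warm* + *warm*. The two pairs are then equally likely under every discourse, and a variance computed from 4-way co-occurrences certifies this. In (b) there is a similar identity with three words on each side. In (c) there is no such identity. Our results show that a finite $k$ determines (a) and (b) exactly, whereas (c) is determined only to within $\exp(-k^{2+o(1)})$.

There are two difficulties in proving such statements. An upper bound must hold against every competing discourse distribution, however irregular. A lower bound must produce a second model that matches all the co-occurrence probabilities exactly.

Our contributions are as follows. The first three concern a fixed dimension $d$, one discourse vector per window, and a true discourse distribution that is *regular*: it has all exponential moments and a density bounded below on some ball.

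- We characterise the embeddings that some finite $k$ determines. They are those with rational coordinates in some affine frame (Theorem 1, §3).
- We show that $N$ distinct co-occurrences determine $N^{1/d+o(1)}$ digits of a typical embedding. We prove this for a fixed vocabulary and growing $k$ (Theorem 2), and for fixed $k\ge4$ and a growing random vocabulary in a ball (Theorem 3). In the second regime, each extra word in the window multiplies the number of digits by $n^{1/d+o(1)}$.
- For a fixed vocabulary and almost every embedding, we find the window length at which nearly parametric estimation becomes possible (Theorem 4, §4).
- For nearly orthogonal unit vectors and any fixed $k$, we construct models that obey the same squared-norm law exactly, although one word has been moved by a constant (Theorem 5, §5).

These results concern the information contained in the counts. We do not claim an efficient algorithm.

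## 2 Related Work

The closest work is that of Arora et al. (2016) and Bollegala et al. (2017), who compute co-occurrence probabilities from embeddings under a uniform discourse distribution. Frandsen and Ge (2019) add a syntactic interaction among three words, and Hashimoto et al. (2016) recover a metric from pairwise counts. Allen and Hospedales (2019) explain analogies through pointwise mutual information. More recently, Karkada et al. (2026) and Freyaldenhoven (2026) describe the geometry obtained by factorising pairwise statistics. We instead measure the set of all embeddings that are compatible with the $k$-way statistics.

Short windows are enough for several linear topic models (Anandkumar et al., 2012; Arora et al., 2012). A mixture of $m$ word distributions is determined by windows of $2m-1$ words (Rabani et al., 2014; Vandermeulen and Scott, 2019). For arbitrary mixtures, Li et al. (2015) obtain transportation-distance guarantees that improve polynomially with the window length. In our problem the mixing distribution is continuous, and the object to be found is the curved set that supports it.

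In statistical terms, the discourse vector is an incidental parameter (Neyman and Scott, 1948). Equally spaced or integer scores are known to permit conditional inference in item response models (Andersen, 1977; Verhelst and Glas, 1995), and the associated binomial identities are those of toric models (Diaconis and Sturmfels, 1998). For panel data, Bonhomme (2012) removes incidental parameters by exact moment conditions, and Dhaene and Weidner (2023) use approximate ones. Chernozhukov et al. (2013) bound how quickly identified sets for average effects shrink with the length of the panel. We know of no earlier matching bounds for the unknown vectors of a log-linear model.

Our lower bounds use several existing ideas. Lemma 1 perturbs the mixing distribution, as in Chamberlain (2010). Lemma 2 combines a Fourier argument in the style of Ingham (1936) with polynomial growth estimates. For $d=1$, Diophantine estimates of that kind are due to Coman and Poletsky (2010) and Kadyrov and Lawrence (2016). The construction in §5 is related to the hidden-direction distributions of Diakonikolas et al. (2017).

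## 3 What $k$-way word co-occurrences determine

An embedding is a matrix $V=(v_1,\dots,v_n)\in\mathbb R^{d\times n}$. A discourse vector $c\in\mathbb R^d$ emits the word $w$ with probability

$$p_V(w\mid c)=\frac{e^{\langle v_w,c\rangle}}{Z_V(c)},\qquad Z_V(c)=\sum_{w=1}^n e^{\langle v_w,c\rangle}.$$

A *model* is a pair $(V,\mu)$, where $\mu$ is any probability measure on $\mathbb R^d$. A window is generated by drawing $c\sim\mu$ and then drawing $k$ words independently given $c$. Its distribution is denoted by $P_k$. This is the slow random walk model with the movement inside a window set to zero.

A *bag* of size $k$ is a vector $a$ of $n$ nonnegative integers with sum $k$. There are $N=\binom{n+k-1}{k}$ bags. Write $p_V^a(c)=\prod_w p_V(w\mid c)^{a_w}$. Every ordering of $a$ has probability

$$P(a)=\int p_V^a\,d\mu=\int e^{\langle Va,c\rangle}Z_V(c)^{-k}\,d\mu(c).\tag{1}$$

Lower orders are marginals of $P_k$.

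An invertible affine change of the word vectors can be absorbed into $\mu$. We therefore define

$$\operatorname{dist}(V,V')=\min_{A\text{ affine}}\ \max_w|v_w-Av'_w|,\qquad \Delta_k=\sup\{\operatorname{dist}(V,V'):P'_k=P_k\}.$$

The supremum is over all models $(V',\mu')$ in dimension $d$, with no restriction on $\mu'$. Thus $\log(1/\Delta_k)$ measures how many digits of $V$ the $k$-way co-occurrences determine.

We assume that the true vectors affinely span $\mathbb R^d$. We call $\mu$ *regular* if $\int e^{t|c|}d\mu<\infty$ for all $t$, and $\mu$ dominates a positive multiple of Lebesgue measure on some ball $\Omega$. Nondegenerate Gaussians and uniform distributions on balls are regular. The uniform distribution on a sphere is not.

The affine relations among the words form the space

$$K=\{y\in\mathbb R^n:\ \textstyle\sum_w y_w=0,\ Vy=0\}.$$

An *analogy of length $k$* is a difference $a-a'$ of bags of size $k$ with $Va=Va'$. For instance, *king* + *woman* = *queen* + *man* has length two. Let $K_k\subseteq K$ be the span of the analogies of length $k$.

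**Theorem 1.** *Let $\mu$ be regular. If $K_k\ne K$, then $\Delta_k>0$. If $K_j=K$ for some $j$, then $\Delta_k=0$ for all sufficiently large $k$. Hence some finite $k$ determines $V$ if and only if the word vectors have rational coordinates in some affine frame.*

Almost every embedding has no nonzero analogies. Its ambiguity is governed by approximate ones. Let $n\ge d+2$ and $\kappa=(n-1)/d>1$. We call $V$ *Diophantine* if for every $\varepsilon>0$ there is a constant $C$ such that

$$|Vm|\ge C^{-1}|m|^{1-\kappa-\varepsilon}\quad\text{for all nonzero }m\in\mathbb Z^n\text{ with }\textstyle\sum_w m_w=0.\tag{2}$$

**Theorem 2 (long windows).** *Fix $d$ and $n\ge d+2$. Lebesgue-almost every $V$ is Diophantine. For every Diophantine $V$ and regular $\mu$,*

$$\Delta_k=\exp\!\big(-k^{(n-1)/d+o(1)}\big)\qquad(k\to\infty).$$

*Moreover, for each $\varepsilon>0$ there is a constant $C$ such that, for all large $k$, every model $(V',\mu')$ satisfies*

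$$\operatorname{dist}(V,V')\le C^k\,\mathrm{TV}(P_k,P_k')+\exp(-k^{\kappa-\varepsilon}).\tag{3}$$

**Theorem 3 (large vocabularies).** *Fix $d$, $k\ge4$ and a regular $\mu$. Draw the word vectors independently from a fixed density $\rho$ on the unit ball that is bounded above and away from zero. For each $\varepsilon>0$ there is a constant $C$ such that, with probability tending to one as $n\to\infty$,*

$$\exp(-n^{k/d+\varepsilon})\le\Delta_k\le\exp(-n^{k/d-\varepsilon}),$$

*and every model $(V',\mu')$ satisfies*

$$\operatorname{dist}(V,V')\le C\,n^k\max_a|P(a)-P'(a)|+\exp(-n^{k/d-\varepsilon}).\tag{4}$$

The proofs are in the Appendix. Both theorems say that $\Delta_k=\exp(-N^{1/d+o(1)})$. In (4), each $P(a)$ has order $n^{-k}$, so the first term is a relative error.

The reason for the exponent is as follows. By (1), the co-occurrence probabilities are the values of one analytic function at the $N$ points $Va$, whose relative spacing is about $N^{-1/d}$. Neighbouring points usually come from unrelated bags. A non-affine change of size $\delta$ in the embedding therefore moves them in unrelated directions. To compensate, the analytic function must change by about $\delta$ and oscillate from one point to the next. A bounded analytic function of size $\delta$ can oscillate only at frequencies up to about $\log(1/\delta)$. Compensation thus requires $\log(1/\delta)$ to reach about $N^{1/d}$.

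## 4 Learning Word Embeddings from a Finite Corpus

Longer windows reduce the ambiguity but make the counts sparser. Inequality (3) lets us balance these effects. Given $T$ independent windows, keep the first $j$ words of each and let $\widehat P_j$ be their empirical distribution. Choose a model $(\widehat V,\widehat\mu)$ that minimises, to within $1/T$, the objective

$$\mathrm{TV}(\widehat P_j,P'_j).\tag{5}$$

**Theorem 4.** *Fix $d$, $n\ge d+2$, a Diophantine $V$, a regular $\mu$ and $\varepsilon>0$. Observe $T$ independent windows of length $k=k(T)$.*

1. *If $k\ge(\log T)^{d/(n-1)+\varepsilon}$, then for a suitable $j\le k$, depending only on $T,n,d,\varepsilon$, we have $\operatorname{dist}(V,\widehat V)\le T^{-1/2+o(1)}$ with probability tending to one.*
2. *If $k\le(\log T)^{d/(n-1)-\varepsilon}$, then a model with $\operatorname{dist}(V,V')\ge T^{-o(1)}$ generates identically distributed data.*

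*Proof.* For the first part, decrease $\varepsilon$ so that $1/\kappa+\varepsilon<1$, and take $j=\lceil(\log T)^{1/\kappa+\varepsilon}\rceil$. Then $C^j=T^{o(1)}$ for every constant $C$. By Cauchy–Schwarz,

$$\mathbb E\,\mathrm{TV}(\widehat P_j,P_j)\le\sqrt{n^j/T}.$$

The true model is a candidate in (5). Markov's inequality and the triangle inequality therefore put the fitted distribution within $T^{-1/2+o(1)}$ of $P_j$, with probability tending to one. Apply (3) at order $j$, with an exponent $\kappa-\varepsilon'$ close enough to $\kappa$ that $j^{\kappa-\varepsilon'}\ge\log T$.

For the second part, $\Delta_k$ is nonincreasing in $k$. Theorem 2 therefore gives $\log(1/\Delta_k)=o(\log T)$. ∎

## 5 The Squared-Norm Law in High Dimensions

Theorems 2 and 3 keep $d$ fixed. We now consider the opposite situation, in which the word vectors are nearly orthogonal. We take the law of Bollegala et al. (2017) to hold without error. After rescaling their vectors by $1/\sqrt d$, it reads

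$$P(a)\propto\exp\big(|Va|^2/2\big).\tag{6}$$

**Theorem 5.** *Fix $k$ and $\beta>0$. There is $t_0>0$ such that the following holds for all large $n$. Let $v_1,\dots,v_n$ be unit vectors, in any dimension, with $|\langle v_w,v_u\rangle|\le n^{-\beta}$ for $w\ne u$. For $|t|\le t_0$, let $V'$ be obtained by replacing $v_1$ with $v_1+tv_2$. Then some model $(V',\mu')$ has exactly the $k$-way distribution (6) of the original $V$.*

*Proof.* Let $\gamma$ be the standard Gaussian density, and write $\tilde g(x)=\int g(c)\gamma(c-x)\,dc$. Then

$$\int e^{\langle x,c\rangle}(1+g(c))\gamma(c)\,dc=e^{|x|^2/2}(1+\tilde g(x)).$$

It suffices to find $g$ with $|g|\le1$ such that, for every bag $a$,

$$1+\tilde g(V'a)=e^{(|Va|^2-|V'a|^2)/2}=\exp\big(-ta_1\langle V'a,v_2\rangle+t^2a_1^2/2\big).\tag{7}$$

We can then take $\mu'$ with density proportional to $Z_{V'}^k(1+g)\gamma$.

Put $\theta=n^{-\beta}$ and fix an integer $m>k/\beta$, so that $N\theta^m\to0$. Let $S$ be a set of at most $k+2$ words containing $1$ and $2$. Apply Gram–Schmidt to their vectors, starting with $v_2$, and let $y(x)\in\mathbb R^S$ be the resulting coordinates. For $b\in\{0,\dots,k\}^S$, let $z_b$ be $b$ with its entry $b_2$ replaced by $b_2+tb_1$. These nodes are distinct, and

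$$y(V'a)=z_{a|_S}+O(\theta).$$

In $\mathbb R^S$, consider the functions $c\mapsto\partial_y^\alpha\gamma(c-y)|_{y=z_b}$ with $|\alpha|<m$. They are linearly independent on $[-1,1]^S$, because after division by $\gamma(c)$ they are independent polynomials times distinct exponentials. By compactness, their Gram matrix has a bounded inverse uniformly for $|t|\le1$.

We can therefore prescribe the derivatives of $\tilde g$ of order less than $m$ at all nodes, using a function $g$ of $y$ alone. Its supremum is at most a constant times the largest prescribed value. The derivatives of $\tilde g$ of order $m$ obey the same bound.

First take $S=\{1,2\}$, and prescribe at $z_b$ the derivatives of $\exp(-tb_1y_2+t^2b_1^2/2)-1$. This gives a function $g_0$ with $|g_0|\le C|t|$ that satisfies (7) up to $O(\theta^m)$.

Next, for each bag $a'$, take $S=\{1,2\}\cup\operatorname{supp}a'$. Prescribe the constant function $1$ at $z_{a'|_S}$ and $0$ at the other nodes. Since $a|_S=a'|_S$ forces $a=a'$, we obtain a function $g_{a'}$ with

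$$|g_{a'}|\le C,\qquad\tilde g_{a'}(V'a)=\mathbf 1\{a=a'\}+O(\theta^m).$$

This $N\times N$ matrix is within $o(1)$ of the identity in the $\ell_\infty$ operator norm. A combination of the $g_{a'}$ with coefficients $O(\theta^m)$ thus removes the error in (7). The resulting $g$ satisfies $|g|\le C|t|+O(N\theta^m)\le1$ when $t_0$ is small and $n$ is large. ∎

The hypothesis holds with high probability for uniformly random unit vectors when $n$ is at most a fixed power of $d$. If also $n/d\to\infty$, both $V$ and $V'$ have empirical mean $o(1)$ and empirical covariance $(1+o(1))I/d$. After centring and whitening, the cosine between words $1$ and $2$ is then $o(1)$ in one model and $t/\sqrt{1+t^2}+o(1)$ in the other. The ambiguity is therefore more than a choice of coordinates.

## 6 Conclusion

With an unknown regular discourse distribution that is constant within windows, a finite order of co-occurrence determines an embedding exactly only when analogies generate all its affine relations. For typical embeddings in fixed dimension, we found the ambiguity $\exp(-N^{1/d+o(1)})$, both for long windows and for large vocabularies with $k\ge4$. In high dimensions we proved only a lower bound on the ambiguity. A matching bound that is uniform in $n$, $k$ and $d$ remains open, as does an efficient method for minimising (5).

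## Appendix

We write $B_r$ for the closed real ball of radius $r$ about the origin. The letter $C$ denotes constants that depend only on the quantities held fixed.

### A. Four lemmas

Choose a set $\mathcal A$ containing one bag of size $k$ for each value of $Va$, and put

$$\sigma=\min_{|\alpha|=1}\Big\|\sum_{a\in\mathcal A}\alpha_a\,p_V^a\Big\|_{L^2(\Omega)}.$$

Exponentials with distinct frequencies are linearly independent on a ball, so $\sigma>0$.

**Lemma 1.** *Let $\mu$ be regular. Suppose that $V'$ satisfies every analogy of length $k$ of $V$, and that $\delta=\max_w|v'_w-v_w|\le\sigma^2/(C_\mu kN)$, where $C_\mu$ is a sufficiently large constant depending only on $\mu$. Then $P'_k=P_k$ for some regular $\mu'$.*

*Proof.* We have $|p_{V'}^a(c)-p_V^a(c)|\le2k\delta|c|$. Hence the Gram matrix $\Gamma$ of $(p_{V'}^a)_{a\in\mathcal A}$ in $L^2(\Omega)$ is at least $\sigma^2I/4$. The vector $r_a=\int(p_V^a-p_{V'}^a)\,d\mu$ has norm at most $C\sqrt N k\delta$. Put

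$$g=\sum_{a\in\mathcal A}(\Gamma^{-1}r)_a\,p_{V'}^a,\qquad d\mu'=d\mu+g\,\mathbf 1_\Omega\,dc.$$

Then $|g|\le CNk\delta/\sigma^2$, which is less than half the lower bound on the density of $\mu$ on $\Omega$. So $\mu'$ is positive. It matches (1) for all $a\in\mathcal A$. It matches the other bags because equal sums under $V$ remain equal under $V'$. Summing over all ordered windows shows that $\mu'$ has mass one. ∎

We will apply Lemma 1 by moving a single word. Keep fixed $d+1$ words that form a nondegenerate simplex, and move another word by $\delta\le1$. Then

$$\operatorname{dist}(V,V')\ge\delta/C,\tag{8}$$

where $C$ depends on the simplex and on $\max_w|v_w|$. Indeed, an affine map within $s$ of the identity at the vertices is within $Cs$ of it at the moved word, so $s\ge\delta-Cs$.

**Lemma 2.** *Fix $d$, $\Omega$, $M$ and $C_0$, and let $N^{-C_0}\le h\le1$. Suppose that $|v_w|\le C_0$, that the $N$ sums $Va$ are at least $N^{-C_0}$ apart, and that no ball of radius $h$ contains more than $M$ of them. Then $\log(1/\sigma)\le kh^{-1}N^{o(1)}$ as $N\to\infty$.*

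*Proof.* Removing the factor $Z_V^{-k}$, moving the centre of $\Omega$ to the origin, and changing the norm on the coefficients cost a factor of at most $\sqrt N(Cn)^k$. It is therefore enough to bound $\|F\|_{L^2(\Omega)}$ from below, where

$$F(z)=\sum_a\alpha_ae^{\langle Va,z\rangle},\qquad\max_a|\alpha_a|=\alpha_b=1.$$

Let $\chi$ be a fixed smooth function supported in the open unit ball, with $\chi(0)=1$. Put

$$\phi(x)=\chi\Big(\frac{x-Vb}{h}\Big)\prod_{a:\ 0<|Va-Vb|<h}\frac{|x-Va|^2}{|Vb-Va|^2}.$$

Then $\phi(Va)=\mathbf 1\{a=b\}$. Writing $\phi(x)=\int\hat\phi(\xi)e^{i\langle x,\xi\rangle}d\xi$, we get $\int\hat\phi(\xi)F(i\xi)\,d\xi=1$.

In the variable $(x-Vb)/h$, the function $\phi$ is $\chi$ times a polynomial of bounded degree with coefficients at most $N^C$. Fix $\varepsilon>0$ and set $R=N^\varepsilon/h$. For large $N$ it follows that

$$\int|\hat\phi|\le N^C,\qquad\int_{|\xi|>R}|\hat\phi|\le\frac1{2N}.$$

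Since $|F(i\xi)|\le N$, some $|\xi|\le R$ satisfies $|F(i\xi)|\ge N^{-C}/2$.

Every polynomial $q$ of degree at most $D$, with $D\ge1$, satisfies

$$\max_{z\in\mathbb C^d,\ |z|\le R}|q(z)|\le(C_1R)^D\|q\|_{L^2(\Omega)}.$$

This follows by expanding $q$ in Legendre polynomials on a cube inside $\Omega$. Take $q$ to be the Taylor polynomial of $F$ of degree $D=\lceil C_2kR\rceil$, with $C_2$ large. For $|z|\le R$ the remainder is at most $N(eC_0k|z|/D)^D$. This is at most $N2^{-D}$ on that ball, and at most $N(2C_1R)^{-D}$ on $\Omega$.

Since $D\ge N^\varepsilon$, we conclude that $\|F\|_{L^2(\Omega)}\ge N^{-C}(C_1R)^{-D}/8$. Finally, $D\log(C_1R)\le kh^{-1}N^{2\varepsilon}$ for large $N$. ∎

**Lemma 3.** *Let $\Phi$ be a vector-valued function, holomorphic near $\{z\in\mathbb C^d:|\operatorname{Re}z|\le3\}$ and bounded there by $M$. Let $D\ge1$ and $s\ge e^{-D}$. The following hold with $C=C(M)$.*

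*(a) If $|\Phi|\le s$ on $B_1$, then $\Phi$ is $CDs$-Lipschitz on $B_{1/2}$.*

*(b) If $\max_{B_1}|\Phi|=s$, then some $x_*\in B_2$ has $|\Phi(x_*)|\ge s$ and*

$$|\Phi(x)-\Phi(x_*)|\le CD\,|x-x_*|\,|\Phi(x_*)|\quad\text{for real }x\text{ with }|x-x_*|\le1/(CD).$$

*Proof.* After rescaling $\Phi$ and increasing $D$ by a constant, we may take $M=1$.

Suppose that $\phi$ is holomorphic on the closed unit disc, bounded there by $se^D$, and bounded by $s$ on $[-1,1]$. In either half-disc, the harmonic measure of the arc seen from $t$ is at most $2|t|$. Since $\log|\phi|$ is subharmonic, $|\phi(t)|\le se^{2D|t|}$. The Schwarz lemma now gives

$$|\phi(t)-\phi(0)|\le CDs|t|\qquad(|t|\le1/D).\tag{9}$$

For (a), apply this to $\phi(t)=\Phi(x+tu/2)$, with $x\in B_{1/2}$ and $u$ a real unit vector.

For (b), let $x_0\in B_1$ attain $s$. Let $x_*$ maximise $|\Phi(x)|e^{-D|x-x_0|^2}$ on $B_3$. The maximum is at least $s\ge e^{-D}$, so $|x_*-x_0|\le1$ and $|\Phi(x_*)|\ge s$. The function

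$$\phi(t)=\Phi(x_*+tu)\exp\big(-2Dt\langle x_*-x_0,u\rangle-Dt^2\big)$$

is bounded by $|\Phi(x_*)|$ on $[-1,1]$ and by $e^{4D}|\Phi(x_*)|$ on the disc. Apply (9) with $4D$ in place of $D$, and note that the exponential factor is $1+O(D|t|)$. ∎

**Lemma 4.** *Fix a spanning $V$ with $\sum_wv_w=0$, and a regular $\mu$. Consider a sequence of models $(V',\mu')$ and orders $k\to\infty$ with $\mathrm{TV}(P_k,P_k')\to0$. After invertible affine changes, eventually $V'=V+E$, where the rows of $E$ lie in $K$, $E\to0$, and $\mu'\to\mu$ weakly.*

*Proof.* All moments of the random point $p_{V'}(\cdot\mid c)$ of the simplex converge. Its law therefore converges weakly to that of $p_V(\cdot\mid c)$. Choose linearly independent $c_1,\dots,c_d\in\Omega$. There are points $c_l'$ with $p_{V'}(\cdot\mid c'_l)\to p_V(\cdot\mid c_l)$.

Centre $V'$. Taking centred logarithms gives $\langle v'_w,c'_l\rangle\to\langle v_w,c_l\rangle$. Hence a linear image of $V'$ tends to $V$. The linear map is eventually invertible, because $V$ has rank $d$. Apply it, and then apply $VV^\top(V'V^\top)^{-1}$, which tends to the identity. Now $E\mathbf 1=0$ and $EV^\top=0$, so the rows of $E$ lie in $K$.

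Finally, $c=(V'V'^\top)^{-1}V'\log p_{V'}(\cdot\mid c)$, which gives $\mu'\to\mu$. ∎

### B. Proof of Theorem 1

Let $K'$ be the relation space of $V'$. We have $\operatorname{dist}(V,V')=0$ exactly when $K'\subseteq K$. Since $\dim K'\ge n-1-d=\dim K$, this means $K'=K$.

Suppose that $K_k\ne K$. Choose a nonzero $y\in K$ orthogonal to $K_k$, and put $V'=V+uy^\top$ for a small nonzero $u\in\mathbb R^d$. Lemma 1 gives $P'_k=P_k$ for some $\mu'$. Since $V'y\ne0$, we get $\Delta_k>0$.

Suppose that $K_j=K$, $k\ge2j$ and $P'_k=P_k$. For each analogy $a-a'$ of length $j$,

$$\int(p_{V'}^a-p_{V'}^{a'})^2\,d\mu'=\int(p_V^a-p_V^{a'})^2\,d\mu=0.$$

Thus $\langle V'(a-a'),c\rangle=0$ for $\mu'$-almost every $c$. By Lemma 4, once $k$ is large, every such $V'$ spans and no such $\mu'$ is supported on a hyperplane. Hence $K\subseteq K'$, and the dimensions agree.

For the last assertion, every integer vector in $K$ is an analogy, being the difference of its positive and negative parts. The space $K$ is spanned by integer vectors exactly when all words have rational coordinates in a frame formed by $d+1$ of them. ∎

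### C. Proof of Theorem 2

**Almost every embedding is Diophantine.** If $V$ has independent standard Gaussian entries, then

$$\Pr\big[|Vm|\le|m|^{1-\kappa-\varepsilon}\big]\le C|m|^{-(n-1)-d\varepsilon}.$$

This is summable over the nonzero points of $\mathbb Z^n\cap\mathbf 1^\perp$, a lattice of rank $n-1$. Also $Vm\ne0$ almost surely. The Borel–Cantelli lemma gives (2).

**Lower bound.** By (2), the sums $Va$ are separated by $k^{1-\kappa-\varepsilon}/C$. Since $N\asymp k^{n-1}$, Lemma 2 gives $\log(1/\sigma)\le k^{\kappa+\varepsilon+o(1)}$. There are no analogies to preserve, so Lemma 1 and (8) give $\Delta_k\ge\exp(-k^{\kappa+o(1)})$.

**A covering property.** We claim that for every $\varepsilon>0$ and all large integers $j$, each $b\in\mathbb R^n$ with sum $j$ has an integer point $a$ with sum $j$ such that

$$|a-b|=o(j),\qquad|V(a-b)|\le j^{1-\kappa+\varepsilon},\tag{10}$$

uniformly in $b$. By (2), the convex body

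$$\{y\in\mathbf 1^\perp:\ |y|\le R,\ |Vy|\le R^{1-\kappa-\varepsilon'}/(2C)\}$$

contains no nonzero lattice point. Its volume is at least a constant times $R^{-d\varepsilon'}$. Minkowski's second theorem bounds the product of its volume and its successive minima by a constant. All the minima are at least one, so the largest is $O(R^{d\varepsilon'})$. The lattice translates of an $O(R^{d\varepsilon'})$-fold dilate therefore cover $\mathbf 1^\perp$. Taking $R=j^{1-2d\varepsilon'}$, with $\varepsilon'$ small, proves (10).

**Upper bound.** Centre $V$, let $0<\varepsilon<\kappa-1$, and write $\eta=\mathrm{TV}(P_k,P'_k)$. Since $\operatorname{dist}(V,V')\le\max_w|v_w|$, in proving (3) we may assume that $\eta\le C^{-k}$ for any chosen constant $C>1$.

By Lemma 4, for large $k$ we may take $V'=V+E$ with the rows of $E$ in $K$. The operator norm $\delta=\|E\|$ is then as small as we wish, and $\mu'$ is as close to $\mu$ as we wish in the weak topology.

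Fix a small $r>0$ such that the convex hulls of both sets of word vectors contain $B_{5r}$. For $j\le k$ define

$$\Lambda(x)=\int e^{jr\langle x,c\rangle}Z_V(c)^{-j}\,d\mu(c),$$

and define $\Lambda'$ in the same way from $(V',\mu')$. Both functions are holomorphic and bounded by one for $|\operatorname{Re}x|<5$, because $e^{\langle v,c\rangle}\le Z_V(c)$ for every $v$ in the convex hull.

For a bag $a$ of size $j$, put $y_a=(a/j-\mathbf 1/n)/r$. Then $P(a)=\Lambda(Vy_a)$ and $P'(a)=\Lambda'(Vy_a+Ey_a)$. Set

$$\Phi=(\Phi_0,\Phi_1)=(\Lambda'-\Lambda,\ E^\top\nabla\Lambda').$$

At real points $\Phi_1$ takes values in $K$. Cauchy's estimates bound $\Phi$ on the tube of Lemma 3, uniformly in $j$. Together with Taylor's formula, they give

$$|\Phi_0(Vy_a)+\langle\Phi_1(Vy_a),y_a\rangle|\le\eta+C\delta^2\qquad\text{if }|Vy_a|\le3.\tag{11}$$

Put $D=j^{\kappa-\varepsilon}$. Suppose that $\max_{B_1}|\Phi|\ge e^{-D}$, and let $x_*$ be the point given by Lemma 3(b). For $z\in K$ with $|z|\le1$, put

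$$y=V^\top(VV^\top)^{-1}x_*+z.$$

If $r$ was chosen small enough, every coordinate of $j(\mathbf 1/n+ry)$ is at least $j/(2n)$. Property (10), used with $\varepsilon/2$, then gives a bag with $y_a=y+o(1)$ and $|Vy_a-x_*|=o(1/D)$ as $j\to\infty$. The first term of $y$ is orthogonal to $K$, so (11) yields

$$|\Phi_0(x_*)+\langle\Phi_1(x_*),z\rangle|\le\eta+C\delta^2+o(1)|\Phi(x_*)|.$$

The maximum of the left side over $z$ is at least $|\Phi(x_*)|$. Hence, whether or not the supposition holds, for $j$ above a constant $j_0$ we have

$$\max_{B_1}|\Phi|\le e^{-D}+2\eta+2C\delta^2.\tag{12}$$

Let $u$ be a top left singular vector of $E$, so that $|E^\top g|\ge\delta|\langle u,g\rangle|$ for all $g\in\mathbb R^d$. We have

$$\langle u,\nabla\Lambda'(u)-\nabla\Lambda'(0)\rangle=\int jr\langle u,c\rangle\big(e^{jr\langle u,c\rangle}-1\big)Z_{V'}^{-j}\,d\mu'\ge C^{-j}.$$

Indeed, the integrand is nonnegative. Moreover, $\mu'$ gives mass bounded below to each of $d$ fixed small balls around linearly independent points of $\Omega$, and on one of these balls $|\langle u,c\rangle|\ge1/C$.

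Thus $\max_{B_1}|\Phi_1|\ge\delta C^{-j}/2$. With (12), this gives a constant $C_1>1$ such that

$$\delta\le C_1^j\big(\eta+\delta^2+e^{-j^{\kappa-\varepsilon}}\big)\qquad(j_0\le j\le k).\tag{13}$$

It remains to remove the quadratic term. Increase $j_0$ so that $e^{-j^{\kappa-\varepsilon}}\le C_1^{-2j-1}/8$ for all $j\ge j_0$. We may assume that $\eta\le C_1^{-2k-1}/8$. By Lemma 4 we may also assume that $\delta\le C_1^{-j_0}/2$. Whenever $\delta\le C_1^{-j}/2$, inequality (13) gives

$$\delta\le2C_1^j\big(\eta+e^{-j^{\kappa-\varepsilon}}\big)\le C_1^{-j-1}/2.$$

By induction, the first of these inequalities holds at $j=k$. Since $\kappa-\varepsilon>1$, we have $2C_1^ke^{-k^{\kappa-\varepsilon}}\le e^{-k^{\kappa-2\varepsilon}}$ for large $k$. As $\operatorname{dist}(V,V')\le\delta$ and $\varepsilon$ is arbitrary, this proves (3). Taking $\eta=0$ gives the upper bound on $\Delta_k$. ∎

### D. Proof of Theorem 3

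Throughout, $\varepsilon>0$ is small.

**Lower bound.** A union bound shows that, with probability tending to one, the sums $Va$ are at least $n^{-3k}$ apart.

Put $h_0=n^{-k/d-\varepsilon}$ and fix an integer $m>k/(d\varepsilon)$. Let $a_0,\dots,a_m$ be affinely independent bags. The integer matrix of their differences has a nonzero $m\times m$ minor, so the vectors $V(a_i-a_0)$ have a bounded joint density. The probability that all have norm at most $2h_0$ is $O(h_0^{dm})$. There are at most $n^{k(m+1)}$ such families, and $n^{k(m+1)}h_0^{dm}\to0$.

With probability tending to one, the bags whose sums lie in any one ball of radius $h_0$ therefore have affine dimension less than $m$. They are determined by fewer than $m$ coordinates, so there are at most $(k+1)^m$ of them. Lemma 2 gives $\log(1/\sigma)\le n^{k/d+\varepsilon+o(1)}$. Some $d+1$ words lie close to the vertices of a fixed simplex, so Lemma 1 and (8) give the lower bound.

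For the upper bound, put $h=n^{-k/d+\varepsilon}$. We need two facts about sums that lie within $h$ of each other.

Fix $x\in B_{1/4}$ and $0<\tau<1/8$. For distinct words $w_1,\dots,w_{2k}$, let $s$ be the sum of the first $k$ vectors and $s'$ the sum of the last $k$. Put

$$W=h^{-d}\,\mathbf 1\{|s-s'|\le h,\ |s'-x|\le\tau\}.$$

For $2\le i\le2k$, let $m_i(w,u)$ be the average of $W$ over tuples with $w_1=w$ and $w_i=u$. Let

$$M_i(v,v')=\mathbb E[W\mid v_{w_1}=v,\ v_{w_i}=v'].$$

**Lemma 5.** *(a) Let $U_1,\dots,U_k$ be open subsets of the unit ball, and let $X\subset U_1+\dots+U_k$ be compact. With probability tending to one, every point of $X$ is within $h/2$ of a sum $v_{w_1}+\dots+v_{w_k}$ with $v_{w_i}\in U_i$.*

*(b) The functions $M_i$ are uniformly bounded. They are uniformly continuous in $v$, with a modulus independent of $n$ and $v'$. The function $M_{2k}$ is bounded below by a positive constant. In probability,*

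$$\max_w\ \operatorname{avg}_{u\ne w}\big|m_i(w,u)-M_i(v_w,v_u)\big|\to0.$$

*Proof.* (a) Split the vocabulary into a fixed number $L$ of nearly equal blocks. Within one block, count the admissible tuples of distinct words whose sum is within $h/4$ of a given point of $X$. The mean has order $n^kh^d$, since the convolution of the functions $\rho\mathbf 1_{U_i}$ is continuous and positive near $X$.

Disjoint tuples are independent. Two tuples with different sets of words both succeed with probability $O(h^{2d})$. The variance is therefore $O(n^kh^d+n^{2k-1}h^{2d})$. By Chebyshev's inequality, the count is zero with probability $O(n^{-d\varepsilon}+n^{-1})$. The blocks are independent, so for large $L$ we can take a union bound over an $h/4$-net of $X$, which has $O(n^k)$ points.

(b) Integrating $W$ over any one word vector gives a bounded function. Since at least one of $w_2,\dots,w_k$ is free, we can write $M_i(v,v')=\int\rho(y)H(v+y,v')\,dy$ with $H$ uniformly bounded. Continuity of translation in $L^1$ gives the claimed modulus. The lower bound on $M_{2k}$ holds because a sum of $k-1$ word vectors has density bounded below on $B_2$.

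Given $v_w$ and $v_u$, the quantity $m_i(w,u)$ is a U-statistic of order $q=2k-2$ with mean $M_i(v_w,v_u)$. In its Hoeffding decomposition, the component of order $l$ has second moment $O(n^{-l})$ times that of its kernel. The kernels of order less than $q$ are bounded, and the last has second moment $O(h^{-d})$.

By Hoeffding's inequality, with probability tending to one, the linear component is at most $n^{-1/3}$ for all pairs $w,u$. The remainder has second moment

$$O(n^{-2}+n^{-q}h^{-d})=O(n^{-2}),$$

since $k\ge4$. Its square, averaged over $u$ and summed over $w$, has expectation $O(1/n)$. Markov's inequality and Cauchy–Schwarz complete the proof. ∎

**Upper bound.** By a diagonal choice, there are events of probability tending to one on which two things hold asymptotically. First, the empirical distribution of the word vectors tends weakly to $\rho$. Second, the conclusions of Lemma 5 hold for all rational $x,\tau$ and all balls $U_i,X$ with rational centres and radii. We argue deterministically on these events.

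Write $\eta=n^k\max_a|P(a)-P'(a)|$, $\delta=\operatorname{dist}(V,V')$ and $D=n^{k/d-2\varepsilon}$. Suppose that (4), with $2\varepsilon$ in place of $\varepsilon$, fails for every $C$ at arbitrarily large $n$. Then there is a sequence of instances with

$$n\to\infty,\qquad\eta/\delta\to0,\qquad\delta\ge e^{-D}.$$

Since $\delta\le1$, also $\eta\to0$. We derive a contradiction, passing to subsequences as needed.

*Step 1: $\delta\to0$.* Put $f_w=np_V(w\mid c)$ and $f'_w=np_{V'}(w\mid c)$. Their moments of order at most $k$, under $\mu$ and $\mu'$ respectively, differ by at most $\eta$. Also $f_w\le e^{2|c|}$, and $Z_V(c)/n$ tends to $\bar Z(c)=\int e^{\langle v,c\rangle}\rho(v)\,dv$.

Let $w_0$ be the word nearest the origin, and translate $V'$ so that $v'_{w_0}=0$. Let $\nu$ be the probability measure proportional to $(f'_{w_0})^2\mu'$. Its normalising constant tends to $J=\int\bar Z^{-2}d\mu>0$. The variables

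$$g_w=f'_w/f'_{w_0}=e^{\langle v'_w,c\rangle}$$

have uniformly bounded second moments under $\nu$.

Take sequences of words with $v_{w_1}+v_{w_2}-v_{w_3}-v_{w_4}\to0$. Agreement of the fourth moments gives

$$\int|g_{w_1}g_{w_2}-g_{w_3}g_{w_4}|\,d\nu\le C\Big(\int(f'_{w_1}f'_{w_2}-f'_{w_3}f'_{w_4})^2d\mu'\Big)^{1/2}\to0.$$

Choosing $v_{w_2}$ close to $-v_{w_1}$ and $w_3=w_4=w_0$ shows that $1/g_{w_1}$ is tight. Hence the variables $\ell_w=\langle v'_w,c\rangle$ are tight along every sequence of words, and

$$\ell_{w_1}+\ell_{w_2}-\ell_{w_3}-\ell_{w_4}\to0\quad\text{in }\nu\text{-probability}.\tag{14}$$

Let $S$ be the matrix whose $l$th row is $v'_w$ for the word $w$ with $v_w$ nearest the $l$th standard basis vector. If $v_w$ tends to a rational point of the ball, finitely many applications of (14) give

$$\ell_w-\langle v_w,Sc\rangle\to0\quad\text{in }\nu\text{-probability}.\tag{15}$$

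Relation (14) also gives $\ell_w-\ell_u\to0$ whenever $v_w-v_u\to0$. Approximating by rational points and using the tightness of $Sc$ therefore extends (15) to every sequence of words.

If $v_w\to v$, agreement of the second moments gives

$$\int g_w\,d\nu\to J^{-1}\int e^{\langle v,c\rangle}\bar Z^{-2}d\mu.$$

By (15), uniform integrability and uniqueness of Laplace transforms, the law of $Sc$ tends to $J^{-1}\bar Z^{-2}\mu$. This measure is not supported on a hyperplane. Thus $S$ is eventually invertible, and (15) forces $\max_w|S^{-\top}v'_w-v_w|\to0$. Hence $\delta\to0$.

*Step 2: nearby sums have compatible errors.* The affine map attaining $\delta$ is eventually invertible, because its image comes within $o(1)$ of every point of the ball. Apply it to $V'$. Then $V'=V+E$, where the columns $e_w$ of $E$ satisfy $\max_w|e_w|=\delta$. Put

$$\Lambda(x)=\int e^{\langle x,c\rangle}(Z_V/n)^{-k}\,d\mu,\qquad\Lambda_\infty(x)=\int e^{\langle x,c\rangle}\bar Z^{-k}\,d\mu,$$

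and define $\Lambda'$ like $\Lambda$, using $(V',\mu')$.

We have $|\Lambda'(kv'_w)-\Lambda(kv_w)|\le\eta$. By convexity, $\Lambda'$ is uniformly bounded on $B_{k-1/2}$. It is therefore bounded and holomorphic on the tube over the interior of that ball. The points $kv_w$ become dense, so $\Lambda$ and $\Lambda'$ both tend to $\Lambda_\infty$ on $B_3$, together with their derivatives. For $G=\Lambda-\Lambda'$, Taylor's formula gives

$$G(Va)=\langle\nabla\Lambda'(Va),Ea\rangle+O(\eta+\delta^2)=\langle\nabla\Lambda_\infty(Va),Ea\rangle+o(\delta),\tag{16}$$

uniformly over bags with $Va\in B_3$.

In particular, $|G(Va)|\le C\delta$. By Lemma 5(a), every point of $B_2$ is within $h$ of a sum, and $Dh\to0$. If $\max_{B_1}|G|\ge\delta$, Lemma 3(b) supplies a sum at which $|G|$ is at least half this maximum. In either case, $|G|\le C\delta$ on $B_1$.

Lemma 3(a) now shows that $G$ changes by $o(\delta)$ over distance $h$ in $B_{1/2}$. By (16),

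$$\langle\nabla\Lambda_\infty(Va),Ea-Ea'\rangle=o(\delta)\quad\text{whenever }Va,Va'\in B_{1/2},\ |Va-Va'|\le h.\tag{17}$$

*Step 3: the errors have a continuous limit.* Fix rational $x$ and $\tau$ as in Lemma 5, and put $\psi(w)=\langle\nabla\Lambda_\infty(x),e_w\rangle/\delta$. This function is uniformly bounded. For every tuple with $W\ne0$, (17) gives

$$\Big|\sum_{i\le k}\psi(w_i)-\sum_{i>k}\psi(w_i)\Big|\le C\tau+o(1),$$

with $C$ independent of $\tau$. Average the signed difference with weights $W$ over tuples with $w_1=w$. By Lemma 5(b), uniformly in $w$,

$$\psi(w)=\frac{\operatorname{avg}_u\Big(\sum_{i>k}M_i(v_w,v_u)-\sum_{i=2}^kM_i(v_w,v_u)\Big)\psi(u)}{\operatorname{avg}_uM_{2k}(v_w,v_u)}+O(\tau)+o(1).$$

The fraction is uniformly continuous in $v_w$, with a modulus independent of $n$. Since $\tau$ is arbitrary, $\psi(w)-\psi(u)\to0$ whenever $v_w-v_u\to0$.

The Hessian of $\Lambda_\infty$ is positive definite. Its gradients at the rational points of any neighbourhood of the origin therefore span $\mathbb R^d$. So the same equicontinuity holds for the vectors $e_w/\delta$. The Arzelà–Ascoli argument gives a continuous $\varphi:B_1\to\mathbb R^d$ with

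$$e_w=\delta\,\varphi(v_w)+o(\delta)\quad\text{uniformly in }w.\tag{18}$$

*Step 4: the limit is affine.* Let $x\in B_{1/4}$, and take two decompositions $x=\sum_{i=1}^kx_i=\sum_{i=1}^kx_i'$ into points of the open unit ball. Lemma 5(a) gives two bags whose word vectors are as close as we wish to these points, and whose sums are both within $h/2$ of $x$. By (17) and (18),

$$\sum_i\langle\nabla\Lambda_\infty(x),\varphi(x_i)\rangle=\sum_i\langle\nabla\Lambda_\infty(x),\varphi(x_i')\rangle.$$

Let $|y|,|z|<1-|x|/2$. Use $y,z$ as the first two points of one decomposition, and use $(y+z)/2$ twice in the other. In both, set the remaining points equal to $(x-y-z)/(k-2)$, which lies in the open unit ball.

The continuous function $\langle\nabla\Lambda_\infty(x),\varphi\rangle$ thus preserves midpoints, and so is affine, on the open ball of radius $1-|x|/2$. We can choose $d$ values of $x$, arbitrarily close to zero, with linearly independent gradients. Hence $\varphi$ is affine on $B_1$.

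By (18), the inverse of the affine map $v\mapsto v+\delta\varphi(v)$ sends each $v'_w$ to within $o(\delta)$ of $v_w$. This contradicts $\operatorname{dist}(V,V')=\delta$ and proves (4). Taking $P'_k=P_k$ gives the upper bound on $\Delta_k$. ∎
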